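\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\cn}[1]{\mathit{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\HNF}{\mathrm{HNF}}

\begin{document}
\title{Tree-Width Characterises Corecursive Resolution with Mutually Recursive Horn Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Corecursive resolution replaces a non-terminating derivation by a finite proof term built from coinductively proved Horn lemmas. Fu, Komendantskaya, Schrijvers and Pond showed that such a term exists, and unfolds to the derivation, when the derivation is a simple loop.

We replace this sufficient condition by a necessary and sufficient one. We consider finite programs without existential variables and allow lemmas to refer to one another. A query then has corecursive evidence exactly when its resolution can be completed in a graph with shared terms that has finite tree-width. A finite part of the resolution is enough: $2^{k^{O(k)}}$ levels in tree-width below $k$ yield all the lemmas. For a fixed program and query, the width needed for $n$ levels is therefore either bounded or $\Omega(\log\log n/\log\log\log n)$. A program with six clauses shows that this threshold is sharp. When the clauses and the assumptions of the query do not overlap, all evidence is observationally equivalent to resolution.

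\textbf{Keywords:} Horn Clauses, Corecursive Resolution, Type Classes, Tree-Width, Anti-Unification.
\end{abstract}

\section{Introduction}

A Haskell compiler solves a type class constraint by resolution against the instance declarations, which it reads as Horn clauses. The proof that it finds is the dictionary passed at run time~\cite{WB89}. Some useful constraints have only infinite proofs. For example, equality on perfect trees gives the program $\Phi_{\cn{PT}}$:
\[
\begin{array}{ll}
\kappa_{\cn{Int}}: & \cn{Eq}\ \cn{Int}\\
\kappa_{\cn{Pair}}: & (\cn{Eq}\ x,\ \cn{Eq}\ y)\Rightarrow \cn{Eq}\ (x,y)\\
\kappa_{\cn{PT}}: & (\cn{Eq}\ x,\ \cn{Eq}\ (\cn{PT}\ (x,x)))\Rightarrow \cn{Eq}\ (\cn{PT}\ x)
\end{array}
\]
Resolution of $\cn{Eq}\ (\cn{PT}\ \cn{Int})$ meets larger and larger types, so cycle detection~\cite{LPJ05} does not stop it. Fu, Komendantskaya, Schrijvers and Pond~\cite{FKSP} introduced \emph{corecursive resolution} for such cases. It proves the lemma $\cn{Eq}\ x\Rightarrow\cn{Eq}\ (\cn{PT}\ x)$ by coinduction, with evidence $\mu\alpha.\lambda\beta.\,\kappa_{\cn{PT}}\ \beta\ (\alpha\ (\kappa_{\cn{Pair}}\ \beta\ \beta))$.

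Their main theorem~\cite[Theorem~2]{FKSP} concerns \emph{simple loops}. In a simple loop a goal $B$ reduces to one instance $\sigma B$ of itself and irreducible side goals $D_1,\dots,D_r$, and each $\sigma D_i$ reduces in finitely many steps to copies of $D_i$. The theorem says that $D_1,\dots,D_r\Rightarrow B$ then has corecursive evidence, and that this evidence is observationally equivalent to the infinite resolution.

Loops need not be simple. Consider the program $\Phi_{\cn{Zig}}$:
\[
\begin{array}{ll}
\kappa_{\cn{Zig}}: & (\cn{Eq}\ x,\ \cn{Eq}\ (\cn{Zig}\ (\cn{Zag}\ x)))\Rightarrow \cn{Eq}\ (\cn{Zig}\ x)\\
\kappa_{\cn{Zag}}: & (\cn{Eq}\ x,\ \cn{Eq}\ (\cn{Zag}\ (\cn{Zig}\ x)))\Rightarrow \cn{Eq}\ (\cn{Zag}\ x)
\end{array}
\]
Here the side goals of each loop start the other loop. Finite evidence still exists, in the form of two lemmas that refer to one another:
\[
f_1=\lambda\beta.\,\kappa_{\cn{Zig}}\ \beta\ (f_1\ (f_2\ \beta)),\qquad
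f_2=\lambda\beta.\,\kappa_{\cn{Zag}}\ \beta\ (f_2\ (f_1\ \beta)).
\]
In contrast, Fu et al.\ conjectured that no lemma helps with the query $D\ Z\ Z$ for the following program $\Phi_D$, although its resolution never fails:
\[
\kappa_1: D\ n\ (S\ m)\Rightarrow D\ (S\ n)\ m\qquad\qquad
\kappa_2: D\ (S\ m)\ Z\Rightarrow D\ Z\ m
\]
They left more general loops and mutually dependent lemmas as future work.

We determine what separates the first two programs from the third. As in~\cite{FKSP}, programs have no existential variables. We put no restriction on the shape of clause heads, on repeated variables or on the number of class parameters, and terms need not be well kinded. We make one change to the calculus of~\cite{FKSP}: a lemma may be proved inside the proof of another lemma, which is how mutual reference is expressed. The paper answers three questions.

\textit{1. Which queries have corecursive evidence?} In Section~\ref{sec:graphs} we record resolution in a graph whose nodes are goals and shared terms. We write $w(n)$ for the least tree-width of a graph that carries out $n$ levels of resolution. Sections~\ref{sec:lemmas} and~\ref{sec:main} show that evidence exists if and only if $w$ is bounded.

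\textit{2. How much of the resolution must be inspected?} A loop is a finite observation from which a lemma can be read off. Width has the same property: any one graph of tree-width below $k$ with $2^{k^{ak}}$ levels can be folded into lemmas, where $a$ depends only on the program and the query. So evidence exists as soon as $w(n)=o(\log\log n/\log\log\log n)$. Section~\ref{sec:sharp} shows that $o$ cannot be replaced by $O$, and confirms the conjecture about $\Phi_D$ for Horn lemmas.

\textit{3. Does the evidence reproduce the resolution?} In Section~\ref{sec:main} we show that it does whenever the clauses and the assumptions of the query do not overlap. This holds for every derivation and at every position of the resolution tree.

Theorem~\ref{thm:main} collects these results. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and the limits of the theorem. The longer proofs are in the appendices.

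\section{Preliminaries: Corecursive Resolution}\label{sec:prelim}

We use first-order terms. The applicative terms of~\cite{FKSP} are the special case with constants and one binary symbol. Quantifiers are written explicitly, so that eigenvariables appear as free variables. We write $\ul{B}$ for a finite, possibly empty, sequence $B_1,\dots,B_m$.

\begin{definition}[Syntax]
\[
\begin{array}{l@{\qquad}lcl}
\text{Term} & t & ::= & x\mid f\ t_1\dots t_n\\
\text{Atom} & A,B,D & ::= & P\ t_1\dots t_n\\
\text{Horn formula} & H & ::= & \forall\ul{x}.\ \ul{B}\Rightarrow A\\
\text{Evidence} & e & ::= & \kappa\mid\alpha\mid e\ e'\mid\lambda\alpha.e\mid\mu\alpha.e
\end{array}
\]
A \emph{program} $\Phi$ is a finite set of closed Horn formulas, labelled by distinct constants $\kappa$, in which every variable of a premise occurs in the head. A \emph{query} is a closed Horn formula.
\end{definition}

An atom counts as a Horn formula without quantifiers or premises. An \emph{instance} of $\forall\ul{x}.\,\ul{B}\Rightarrow A$ is $\sigma\ul{B}\Rightarrow\sigma A$, where $\sigma$ acts only on $\ul{x}$. We omit the quantifiers when displaying programs. An environment $\Gamma$ consists of a program and hypotheses $\alpha:H$. The guard $\HNF(e)$ says that $e$ has the form $\lambda\ul{\alpha}.\,\kappa\ \ul{e}$.

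\begin{definition}[Corecursive Resolution]\label{def:calculus}
\[
\begin{array}{c}
\dfrac{(e:H)\in\Gamma}{\Gamma\vdash H\Downarrow e}\ (\textsc{Ax})
\qquad
\dfrac{\Gamma,\alpha:H\vdash H\Downarrow e\qquad \HNF(e)}{\Gamma\vdash H\Downarrow\mu\alpha.e}\ (\textsc{Mu})
\\[3ex]
\dfrac{\Gamma,\ul{\alpha}:\ul{B}\vdash A\Downarrow e\qquad \ul{x}\text{ not free in }\Gamma}{\Gamma\vdash\forall\ul{x}.\,\ul{B}\Rightarrow A\Downarrow\lambda\ul{\alpha}.e}\ (\textsc{Lam})
\\[3ex]
\dfrac{\Gamma\vdash\forall\ul{x}.\,B_1,\dots,B_m\Rightarrow A\Downarrow e\qquad \Gamma\vdash\sigma B_i\Downarrow e_i\ \ (1\le i\le m)}{\Gamma\vdash\sigma A\Downarrow e\ e_1\cdots e_m}\ (\textsc{App})
\end{array}
\]
In the last rule $\sigma$ acts only on $\ul{x}$. The first premise of that rule is its \emph{major} premise, and the others are \emph{minor}.
\end{definition}

In~\cite{FKSP} the major premise is looked up in the environment, which may contain lemmas proved beforehand. Replacing each such lookup by the proof of the lemma gives a derivation in our sense. Definition~\ref{def:calculus} also lets the proof of a lemma use the hypotheses currently in scope, as does the type system in~\cite[Appendix~B]{FKSP}. The evidence terms and the guard are unchanged.

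Fix a program $\Phi$ and a query $Q=\forall\ul{x}.\,D_1,\dots,D_r\Rightarrow B$. We say that $Q$ \emph{has evidence} if $\Phi\vdash Q\Downarrow e$ for some $e$. To run resolution on $Q$, we \emph{freeze} the variables $\ul{x}$, that is, we regard them as new constants. We then put
\[
\Phi^Q=\Phi\cup\{\delta_1:D_1,\dots,\delta_r:D_r\}.
\]
The query is \emph{coinductively entailed} if $B$ belongs to a set of ground atoms in which every member is the head of a ground instance of a clause of $\Phi^Q$ whose premises are again members. We call $\Phi^Q$ \emph{non-overlapping} if no ground atom is an instance of the heads of two of its clauses. This is the usual situation for type classes, where instance heads do not unify and the $D_i$ are distinct and irreducible.

\section{Resolution Graphs}\label{sec:graphs}

The shape of the resolution tree does not tell us whether lemmas exist: for $D\ Z\ Z$ it is just a path. We also need to see how terms are handed from one goal to another, so we make the terms part of the graph.

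Consider directed graphs with two sorts of nodes. A \emph{term node} carries a function symbol and a \emph{goal node} carries a predicate symbol. For each argument place of its symbol, a node has one numbered \emph{argument edge} to a term node. Let $h$ map variables to term nodes. A node \emph{matches} the variable $x$ under $h$ if it is the node $h(x)$. It matches a term or atom $f\ t_1\dots t_n$ under $h$ if it carries $f$ and its $i$th argument matches $t_i$ under $h$ for each $i$.

\begin{definition}[Resolution Graph]\label{def:graph}
A \emph{resolution graph} for $\Phi$ and $Q$ is a graph as above, finite or infinite, with a root that matches $B$. Some of its goal nodes are \emph{resolved}. A resolved node $v$ carries a clause $\kappa:B_1,\dots,B_m\Rightarrow A$ of $\Phi^Q$ and has numbered \emph{premise edges} to goal nodes $v_1,\dots,v_m$. There must be a single $h$ under which $v$ matches $A$ and each $v_i$ matches $B_i$.
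\end{definition}

Thus, within one step, all occurrences of a variable are the same node. Apart from this, equal terms and equal goals may be shared or duplicated freely.

A goal node is \emph{live} if a path of premise edges leads to it from the root. Its \emph{level} is the least length of such a path. Unfolding the argument edges of a live node $v$ gives a finite ground atom $\val(v)$ over the symbols of $\Phi^Q$ and $B$. This follows by induction on the level, because clauses have no existential variables. If $v$ is also resolved, then $\val(v_1),\dots,\val(v_m)\Rightarrow\val(v)$ is an instance of its clause. The graph \emph{has depth $n$} if all live nodes of level less than $n$ are resolved. It is \emph{complete} if all live nodes are resolved. In that case the values of the live nodes show that $Q$ is coinductively entailed.

A \emph{tree decomposition}~\cite{RS86} of a graph assigns a set of nodes, called a \emph{bag}, to each vertex of a tree. The two ends of each edge must lie in a common bag, and the bags containing any given node must form a non-empty subtree. The \emph{tree-width} is less than $k$ if there is a decomposition whose bags have at most $k$ nodes. Both argument edges and premise edges count.

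\begin{definition}[Width of Resolution]
The \emph{width} $w(n)$ is the least tree-width of a finite resolution graph for $\Phi$ and $Q$ that has depth $n$. If there is no such graph, then $w(n)=\infty$.
\end{definition}

The function $w$ is non-decreasing. For $\Phi_{\cn{PT}}$ and $\cn{Eq}\ (\cn{PT}\ \cn{Int})$, let $t_0=\cn{Int}$ and $t_{j+1}=(t_j,t_j)$. Take four nodes for each $j$, representing $t_j$, $\cn{PT}\ t_j$, $\cn{Eq}\ t_j$ and $\cn{Eq}\ (\cn{PT}\ t_j)$. Edges join only equal or consecutive indices, so $w(n)<8$ for all $n$. For $\Phi_D$, with one node per numeral, the goal $D\ i\ j$ is adjacent to both $i$ and $j$. That graph contains subdivisions of arbitrarily large cliques, so its tree-width is unbounded. It will follow from Section~\ref{sec:sharp} that no other choice of sharing gives bounded width.

\section{Lemma Generation from a Finite Graph}\label{sec:lemmas}

The heuristic of~\cite{FKSP} proposes a lemma by anti-unifying~\cite{Plotkin} finitely many goals. The proposal may be unprovable. We anti-unify over all the places where a lemma will be used, which may be infinitely many, and this makes the result provable.

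\begin{definition}[Anti-Unifier of a Family]
Let $(t_\iota)_{\iota\in I}$ be a non-empty family of ground terms. If all members have the same head symbol, say $t_\iota=f\ t^1_\iota\dots t^n_\iota$, then $\bigsqcup_\iota t_\iota=f\ (\bigsqcup_\iota t^1_\iota)\dots(\bigsqcup_\iota t^n_\iota)$. Otherwise $\bigsqcup_\iota t_\iota$ is a variable, and two families receive the same variable exactly when they are equal. The operation extends componentwise to atoms and to ground Horn formulas that have the same predicates in the same positions.
\end{definition}

The recursion terminates, since it descends in any one member of the family.

\begin{lemma}\label{lem:au}
Let $(H_\iota)_{\iota\in I}$ be such a family of ground Horn formulas.
\begin{enumerate}
\item Each $H_\iota$ is an instance of the universal closure of $\bigsqcup_\iota H_\iota$.
\item If every $H_\iota$ is an instance of a closed formula $H$, then so is $\bigsqcup_\iota H_\iota$.
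\end{enumerate}
\end{lemma}
\begin{proof}
For (1), send the variable of each family to the member of that family with index $\iota$. For (2), let $\theta_\iota$ instantiate $H$ to $H_\iota$ and put $\theta x=\bigsqcup_\iota\theta_\iota x$. Then $\theta t=\bigsqcup_\iota\theta_\iota t$ by induction on $t$.\qed
\end{proof}

To locate the places of use, we cut a finite resolution graph into a tree of regions with small boundaries. If the graph is deep enough, the shapes of these regions repeat, and one region of each shape suffices to assemble a complete graph. Each goal of a region whose copies are used gives a lemma. The premises of that lemma are the boundary goals that resolution reaches from it. Appendix~\ref{app:fold} carries this out and proves the following.

\begin{proposition}[Folding]\label{prop:fold}
There is an integer $a\ge1$, depending only on $\Phi$ and $Q$, with the following property. If $k\ge2$ and some finite resolution graph has tree-width less than $k$ and depth $2^{k^{ak}}$, then $Q$ has evidence. The evidence is built from at most $k^{ak}$ mutually recursive Horn lemmas. Each lemma has at most $ak$ premises, and each of its quantified variables occurs in its head.
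\end{proposition}

In the other direction, each use of a lemma touches the rest of a proof only through the atoms and terms in its statement. This gives a converse, which we prove in Appendix~\ref{app:unfold}.

\begin{proposition}[Unfolding]\label{prop:unfold}
If $Q$ has evidence, then it has a complete resolution graph of finite tree-width.
\end{proposition}

\section{Existence and Behaviour of Corecursive Evidence}\label{sec:main}

We recall the two reduction relations of~\cite{FKSP}. \emph{Small-step resolution} $\to$ acts on applicative terms built from clause labels and atoms. It replaces an atom $\sigma A$ by $\kappa\ (\sigma B_1)\cdots(\sigma B_m)$, where $\kappa:B_1,\dots,B_m\Rightarrow A$ is in $\Phi^Q$. \emph{Evidence reduction} $\leadsto$ applies the rules
\[
(\lambda\alpha.e)\ e'\leadsto[e'/\alpha]e\qquad\qquad\mu\alpha.e\leadsto[\mu\alpha.e/\alpha]e
\]
to outermost redexes that are not under a binder.

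Fu et al.\ compare the contexts that the two relations produce around the iteration point of a loop. A general derivation has no such distinguished point, so we compare all finite prefixes.

\begin{definition}[Observation]
An \emph{observation} is a context with any number of holes, given by $\mathcal{O}::=\bullet\mid\kappa\ \mathcal{O}_1\cdots\mathcal{O}_m$, where $\kappa$ labels a clause of $\Phi^Q$ with $m$ premises. For a ground atom $A$ and closed evidence $e$, put
\[
\begin{array}{rcl}
\Obs(A)&=&\{\mathcal{O}\mid A\to^*\mathcal{O}[\ul{A}]\text{ for some atoms }\ul{A}\},\\
\Obs(e)&=&\{\mathcal{O}\mid e\leadsto^*\mathcal{O}[\ul{e}]\text{ for some evidence terms }\ul{e}\}.
\end{array}
\]
\end{definition}

The constant $\delta_i$ marks the places where the assumption $D_i$ is used. We write $g(n)=\log\log n/\log\log\log n$, with logarithms to base $2$.

\begin{theorem}[Characterisation and Observational Equivalence]\label{thm:main}
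Let $\Phi$ be a finite program without existential variables, let $Q=\forall\ul{x}.\,D_1,\dots,D_r\Rightarrow B$ be a query, and let $a$ be as in Proposition~\ref{prop:fold}.
\begin{enumerate}
\item The following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi\vdash Q\Downarrow e$ for some $e$, in the calculus of Definition~\ref{def:calculus}.
\item[(b)] There is a complete resolution graph of finite tree-width.
\item[(c)] The function $w$ is bounded.
\item[(d)] $\liminf_{n\to\infty}w(n)/g(n)=0$.
\item[(e)] $w(2^{k^{ak}})<k$ for some $k\ge2$.
\end{enumerate}
\item If $\Phi\vdash Q\Downarrow e$, then $\Obs(e\ \delta_1\cdots\delta_r)\subseteq\Obs(B)$. If $\Phi^Q$ is non-overlapping, the two sets are equal.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:unfold} gives (a)$\Rightarrow$(b), and Proposition~\ref{prop:fold} gives (e)$\Rightarrow$(a).

For (b)$\Rightarrow$(c), keep the live nodes of level at most $n$ and the term nodes below them, and make the nodes of level $n$ unresolved. This is a finite subgraph and a resolution graph of depth $n$. Since $g(n)\to\infty$, (c) implies (d).

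Suppose that (e) fails. For large $n$, let $k$ be the largest integer with $2^{k^{ak}}\le n$. Then $w(n)\ge k$, and
\[
ak\log k\le\log\log n<a(k+1)\log(k+1).
\]
For large $n$ the first inequality gives $k+1\le\log\log n$, and the second then gives $k+1>g(n)/a$. So the limit inferior in (d) is at least $1/a$. This proves (d)$\Rightarrow$(e).

Part 2 is proved in Appendix~\ref{app:obs}.\qed
\end{proof}

The conditions in part 1 are necessary, so they cover every query that can be handled by simple loops or by any other method of finding Horn lemmas. To apply the theorem, one can start with maximal sharing. The \emph{subgoal graph} has one node for each atom that arises from $B$ by resolution and one for each subterm of these atoms. Each node is joined to its arguments, and each atom is joined to the premises of the clause instances that apply to it.

\begin{corollary}\label{cor:complete}
If the subgoal graph has finite tree-width, then $Q$ has evidence if and only if it is coinductively entailed. The hypothesis holds for every query when each clause of $\Phi$ has at most one variable, which may occur any number of times.
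\end{corollary}

The proof is in Appendix~\ref{app:cor}. The second statement covers $\Phi_{\cn{Zig}}$, and it puts no bound on the number of loops or on how they interact.

\section{Sharpness of the Threshold}\label{sec:sharp}

The folding construction also shows that certain queries have no evidence.

\begin{corollary}\label{cor:periodic}
Let $\Phi$ be non-overlapping, with exactly one premise in each clause. If a ground atom has evidence, then the sequence of clauses used in its resolution is ultimately periodic.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The sequence for $D\ Z\ Z$ is $\kappa_2\kappa_1\,\kappa_2\kappa_1^2\,\kappa_2\kappa_1^3\cdots$, which is not ultimately periodic. So no collection of Horn lemmas proves this query, as conjectured in~\cite[Appendix~C.4]{FKSP}.

A query without evidence can have very slowly growing width. Writing $x:c$ for the list constructor, let $\Phi_C$ be the following non-overlapping program.
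\[
\begin{array}{l@{\quad}rcl}
\kappa_1: & F\ y\ i\ (y:c)\ s &\Rightarrow& F\ y\ (S\ i)\ c\ s\\
\kappa_2: & C\ y\ Z\ c\ (c:s) &\Rightarrow& F\ y\ Z\ c\ s\\
\kappa_3: & C\ y\ (S\ i)\ c\ s &\Rightarrow& C\ y\ i\ (Z:c)\ s\\
\kappa_4: & F\ y\ i\ (x:c)\ s &\Rightarrow& C\ y\ i\ (S\ x:c)\ s\\
\kappa_5: & C\ y\ Z\ c\ s &\Rightarrow& C\ y\ i\ \cn{Nil}\ (c:s)\\
\kappa_6: & F\ (S\ y)\ (S\ y)\ \cn{Nil}\ \cn{Nil} &\Rightarrow& C\ y\ i\ \cn{Nil}\ \cn{Nil}
\end{array}
\]
When $y$ is the numeral $k$, the list $c$ is a counter with $k$ digits in base $k+1$. The program runs a procedure that decrements the counter and calls itself twice, using $s$ as its stack. This takes at least $2^{(k+1)^k}$ steps, while each call needs access to only $O(k)$ nodes. The program then increases $k$.

\begin{theorem}[Sharpness]\label{thm:sharp}
For the program $\Phi_C$, the query $F\ (S\ Z)\ (S\ Z)\ \cn{Nil}\ \cn{Nil}$ is coinductively entailed, has no evidence, and has $w(n)=\Theta(g(n))$.
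\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Hence Theorem~\ref{thm:main} becomes false if $g$ is replaced in (d) by any $g'$ with $g=o(g')$.

\section{Related Work}\label{sec:related}

\emph{Corecursive resolution.} The closest work is~\cite{FKSP}. From it we take the evidence calculus, the use of anti-unification to find lemmas, and the comparison between evidence reduction and resolution. Farka, Komendantskaya and Hammond~\cite{FKH} proved that calculus sound for greatest Herbrand models and gave incompleteness results. Theorem~\ref{thm:main} identifies the entailed queries that remain unprovable once mutually recursive Horn lemmas are allowed.

\emph{Richer coinductive calculi.} Basold, Komendantskaya and Li~\cite{BKL} give sound calculi with hereditary Harrop hypotheses and fixed point terms. Komendantskaya, Rozplokhas and Basold~\cite{KRB} show that cut cannot be eliminated from a coinductive sequent calculus, and give heuristics for finding cut formulas. We know of no earlier necessary and sufficient condition on the resolution itself for the existence of Horn lemmas.

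\emph{Second-order evidence.} Fu~\cite{Fu17} represents non-looping reductions, including that of $D\ Z\ Z$, by using second-order types. Our negative results concern Horn lemmas and are consistent with this. His faithfulness theorem recovers a rewriting sequence from hereditarily head normalising evidence, and is close in spirit to Theorem~\ref{thm:main}(2). Our proof of that part uses the standard method of step-indexing~\cite{AM01}. The main contributions of this paper are Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:sharp}.

\emph{Tree-width and finite descriptions.} The connection between tree-like infinite graphs and their finite descriptions goes back to Muller and Schupp~\cite{MS85} and Courcelle~\cite{Cou89}. The graph assembled in Appendix~\ref{app:fold} is modelled on Courcelle's equational graphs, and the decomposition there adapts the separator technique of Robertson and Seymour~\cite{RS86,RS95}. Madhusudan and Parlato~\cite{MP11} measure a run of an automaton by the tree-width of a graph that includes its storage, and derive decision procedures from this. Resolution graphs apply that idea to terms. Proposition~\ref{prop:unfold} resembles the tree-width bound for recursive definitions in separation logic~\cite{IRS13}.

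\emph{Gap theorems.} The gap between bounded width and width of order $g(n)$ is of the same kind as the classical gap between constant space and space $\log\log n$~\cite{SHL65}. Both come from counting the possible interfaces of a computation.

\section{Conclusion and Future Work}\label{sec:conclusion}

For finite programs without existential variables, mutually recursive Horn lemmas capture exactly the resolutions of bounded tree-width. A sufficiently deep finite graph already supplies the lemmas, and the resulting threshold is optimal up to a constant factor. Without overlap, the evidence unfolds to the resolution that it replaces.

\textbf{Future Work} Our necessary conditions also apply when all lemmas must be proved one after another at top level, as in~\cite{FKSP}. We do not claim that they are sufficient for that fragment, and a characterisation of it would be useful. The same question arises for lemmas with nested implications. Finally, the depth in Proposition~\ref{prop:fold} is a worst-case bound and far too large for a compiler, which would have to detect repeated regions as they appear.

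\appendix

\section{Proof of Proposition~\ref{prop:fold}}\label{app:fold}

Let $G$ be a finite resolution graph with root $v_0$ and tree-width less than $k$. Delete all nodes that are not reachable from $v_0$. Now every goal node is live, and all symbols come from $\Phi^Q$ and $B$. So out-degrees are bounded by some $d\ge2$ that depends only on $\Phi$ and $Q$. The constants hidden in $O(\cdot)$ below also depend only on $\Phi$ and $Q$.

Let $p$ be one more than the greatest height of an atom in $\Phi^Q$ or $B$. Let $N(v)$ be the set of nodes reachable from $v$ by a directed path of length at most $p$, including $v$ itself. Then $|N(v)|\le c$, where $c=d^{p+1}$. The matching conditions that Definition~\ref{def:graph} imposes at $v$ involve only nodes of $N(v)$.

\subsection{Regions}

\begin{lemma}\label{lem:regions}
Let $K=6c^3k$. There is a finite tree with root $o$ in which each vertex $t$ has at most $dK$ children and carries disjoint sets of nodes $\partial_t$ and $L_t$. With $X_t=\partial_t\cup L_t$, we have $|X_t|\le K$ and the following properties.
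\begin{enumerate}
\item[(R1)] The sets $L_t$ partition the nodes of $G$. Also $\partial_o=\emptyset$, $L_o=N(v_0)$, and $\partial_s\subseteq X_t$ for each child $s$ of $t$.
\item[(R2)] If $v\in L_t$, then $N(v)\subseteq X_t$, or $N(v)\subseteq X_s$ for some child $s$ of $t$.
\item[(R3)] If $s$ is a child of $t$ and an edge goes from $u\in\partial_s$ into $L_s$, then $u\in L_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G^+$ be the undirected graph obtained by making each $N(v)$ a clique. In a decomposition of $G$ with bags of size at most $k$, replace each bag $X$ by $\bigcup_{v\in X}N(v)$. For each $u$, the set $\{v\mid u\in N(v)\}$ is connected in $G$, so the old bags that meet it form a subtree. We therefore obtain a decomposition of $G^+$ with bags of size at most $b=ck$.

For every set $W$ of nodes there is a set $\Sigma$ with $|\Sigma|\le2cb$ such that each component of $G^+-\Sigma$ contains at most $|W|/(2c)$ nodes of $W$. To find it, root the decomposition and choose a lowest bag whose subtree contains more than $|W|/(2c)$ nodes of $W$. Add this bag to $\Sigma$, discard all nodes occurring in its subtree, and repeat while possible. There are at most $2c$ rounds. Each component lies among the nodes discarded in one round below one child of the chosen bag, or among the nodes left at the end. This gives the bound.

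We now build the tree from the root down. Each vertex $t$ has a region $R_t$, and $\partial_t$ is the set of $G^+$-neighbours of $R_t$ outside $R_t$. The region $R_o$ contains all nodes, and $L_o=N(v_0)$. For $t\ne o$, let $W=\bigcup_{u\in\partial_t}N(u)$, choose $\Sigma$ for $W$, and put $L_t=(W\cup\Sigma)\cap R_t$. In both cases the regions of the children of $t$ are the components of $G^+$ restricted to $R_t\setminus L_t$. Thus $\partial_s\subseteq X_t$ for each child $s$.

We claim that $|\partial_t|\le4cb$ for all $t$. This is clear for $o$ and its children. If it holds for $t\ne o$, then $|W|\le4c^2b$ and $X_t\subseteq W\cup\Sigma$, so $|X_t|\le K$. The region of a child $s$ lies in one component of $G^+-\Sigma$. Each node of $\partial_s$ lies in $\Sigma$, or in both that component and $W$. Hence $|\partial_s|\le2cb+2cb$, which proves the claim.

Let $s$ be a child of $t$. Since $v_0\notin R_s$ and every node is reachable from $v_0$, some directed edge enters $R_s$. Its source lies in $\partial_s\subseteq X_t$ and its target lies in $L_s$. So $L_s\ne\emptyset$, the construction terminates, and $t$ has at most $dK$ children. This also completes (R1).

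For (R2), the clique $N(v)$ lies in $R_t\cup\partial_t$. If it is not contained in $X_t$, it meets the region of some child $s$, and so it lies in $R_s\cup\partial_s$. Then $v\in\partial_s$, which gives $N(v)\cap R_s\subseteq L_s$.

For (R3), we know that $u\in X_t$. If $u\in\partial_t$, the target of the edge would lie in $N(u)\cap R_t\subseteq L_t$, which is disjoint from $L_s$.\qed
\end{proof}

Let $Y_t$ be the union of $X_t$ and the sets $L_s$ for the children $s$ of $t$. It contains $X_s$ for each child $s$, and by (R2) it contains all successors of nodes of $L_t$.

\subsection{Repeating Shapes}

We shall mark some goal nodes as \emph{active}. The \emph{colour} of a node consists of its symbol, its clause if it has one, and whether it is active. The \emph{shape} of $t$ is the isomorphism class of $X_t$, taken with its colours, its subset $\partial_t$, and the numbered edges that have both ends in $X_t$. There are boundedly many colours and at most $d$ edges leave each node. So the number of shapes is at most some $\tau=k^{O(k)}$ that does not depend on $G$ or on the marking.

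The sets $L_t$ with $t$ at tree depth at most $\tau$ contain at most $M=K(dK)^{\tau+1}$ nodes in total. Choose $a$ so that, for all $k\ge2$,
\[
K\le ak,\qquad \tau K\le k^{ak},\qquad M\le2^{k^{ak}}.
\]
Assume from now on that $G$ has depth $2^{k^{ak}}$. Some $\ell\in\{0,\dots,M\}$ is not the level of any goal node in those sets $L_t$, and $\ell\ne0$ because of $v_0$. Mark the goal nodes of level less than $\ell$ as active. Then $v_0$ is active, and all active nodes are resolved. Moreover:
\begin{equation}\label{eq:active}
\text{if $t$ has depth below $\tau$, the premises of active nodes of $L_t$ are active.}
\end{equation}
Indeed, such a premise has level at most $\ell$. It lies in $Y_t$, hence in some $L_s$ with $s$ at depth at most $\tau$, so its level is not $\ell$.

The set of shapes occurring at depth at most $j$ is non-empty and non-decreasing in $j$. Hence it is the same for $j$ and $j+1$ for some $j<\tau$. For each shape in this set choose one \emph{representative} at depth at most $j$, choosing $o$ for its own shape. Every child $s$ of a representative has the shape of some representative $\bar s$. Fix an isomorphism $\psi_s:X_{\bar s}\to X_s$.

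\subsection{A Complete Graph}

We define \emph{copies} inductively as finite sequences. The empty sequence $\varepsilon$ is a copy of $o$. If $\iota$ is a copy of a representative $t$ and $s$ is a child of $t$, then $\iota s$ is a copy of $\bar s$.

The graph $G^*$ has a node $(\iota,v)$ whenever $\iota$ is a copy of $t$ and $v\in L_t$. This node has the colour of $v$. For a copy $\iota$ of $t$, the map $\pi_\iota$ from $Y_t$ to the nodes of $G^*$ is defined by recursion on $\iota$. With $s$ ranging over the children of $t$, the clauses are
\[
\begin{array}{rcl@{\qquad}l}
\pi_\iota v&=&(\iota,v)&(v\in L_t),\\
\pi_\iota v&=&(\iota s,\psi_s^{-1}v)&(v\in L_s),\\
\pi_{\iota s}u&=&\pi_\iota\psi_su&(u\in\partial_{\bar s}).
\end{array}
\]
These maps preserve colours, and $\pi_\iota$ sends $\partial_t$ to nodes whose copies are proper prefixes of $\iota$. Also
\begin{equation}\label{eq:glue}
\pi_{\iota s}=\pi_\iota\circ\psi_s\quad\text{on }X_{\bar s}.
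\end{equation}
For each edge of $G$ from $v\in L_t$ to $v'$, give $(\iota,v)$ an edge of the same kind and number to $\pi_\iota v'$. The root of $G^*$ is $(\varepsilon,v_0)$.

\begin{lemma}\label{lem:complete}
$G^*$ is a complete resolution graph.
\end{lemma}
\begin{proof}
We show by induction on the copy $\iota$ of $t$ that $\pi_\iota$ preserves all edges inside $X_t$, and all edges inside $X_s$ for each child $s$ of $t$. Edges that start in $L_t$ are preserved by definition.

Consider an edge inside $X_t$ that starts in $\partial_t$. Then $\iota=\iota's'$, where $t$ is the representative of $s'$. The image of the edge under $\psi_{s'}$ lies inside $X_{s'}$, so $\pi_{\iota'}$ preserves it by induction. Now apply~\eqref{eq:glue}.

Next consider an edge inside $X_s$. If it starts in $L_s$, it is the image under $\psi_s$ of an edge that starts in $L_{\bar s}$. That edge is preserved by $\pi_{\iota s}$, and~\eqref{eq:glue} applies again. If it starts in $\partial_s$, then either it lies inside $X_t$, or it starts in $L_t$ by (R3). Both cases have been treated.

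By (R2), for $v\in L_t$ the map $\pi_\iota$ thus preserves all colours and edges within $N(v)$. So a matching condition that holds at $v$ under $h$ holds at $(\iota,v)$ under $\pi_\iota\circ h$. Hence $G^*$ is a resolution graph. Its root is active, and by~\eqref{eq:active} premises of active nodes are active. So every live node is active, and therefore resolved.\qed
\end{proof}

\subsection{The Lemmas}

For the representatives $t$, let $\preceq_t$ be the least family of preorders on the goal nodes of $Y_t$ such that
\begin{itemize}
\item $v\preceq_tv'$ if $v\in L_t$ and $v'$ is a premise of $v$;
\item $\psi_su\preceq_t\psi_su'$ if $s$ is a child of $t$, $u,u'\in X_{\bar s}$ and $u\preceq_{\bar s}u'$.
\end{itemize}
Induction on this definition, using~\eqref{eq:glue}, gives the following.
\begin{quote}
(P) If $u\preceq_tu'$, then for every copy $\iota$ of $t$ there is a path of premise edges from $\pi_\iota u$ to $\pi_\iota u'$. These paths can be chosen to have the same sequence of clauses and premise numbers for all $\iota$.
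\end{quote}

Let $t$ be a representative and $v\in L_t$ a goal node. Let $I_v$ be the set of copies $\iota$ of $t$ for which $(\iota,v)$ is live, and call $v$ \emph{useful} if $I_v\ne\emptyset$. Let $\Ex(v)=\{u\in\partial_t\mid v\preceq_tu\}$, listed in a fixed order. If $v$ is useful and $v\preceq_tu$, then $\pi_\iota u$ is live for all $\iota\in I_v$ by (P), and it always carries the predicate of $u$. So we can define
\[
[u]_v=\bigsqcup_{\iota\in I_v}\val(\pi_\iota u),\qquad\qquad
H_v=\forall\ul{z}.\ ([u]_v)_{u\in\Ex(v)}\Rightarrow[v]_v,
\]
where $\ul{z}$ lists the variables that occur. There are at most $\tau K$ formulas $H_v$, each with at most $K$ premises.

To see that $H_v$ has no existential variables, take $u\in\Ex(v)$ and anti-unify the paths in (P) over $I_v$, position by position. By Lemma~\ref{lem:au}(2), each step of the resulting path goes from the head of a clause instance to one of its premises. Such a step introduces no variable. So every variable of $[u]_v$ occurs in $[v]_v$.

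Take an evidence variable $f_v$ for each useful $v$. For the rest of this subsection fix a useful $v\in L_t$, and take a variable $\beta_u$ for each $u\in\Ex(v)$. For $v\preceq_tu$ define
\[
E(u)=\begin{cases}
\beta_u&\text{if }u\in\partial_t,\\
f_u\ (\beta_y)_{y\in\Ex(u)}&\text{if }u\in L_t,\\
f_{u'}\ (E(\psi_sy))_{y\in\Ex(u')}&\text{if $u=\psi_su'\in L_s$ for a child $s$ of $t$.}
\end{cases}
\]
In the third case $\psi_sy\in\partial_s\subseteq X_t$, so that case refers only to the first two.

\begin{lemma}\label{lem:typing}
Let $\Gamma$ contain $f_z:H_z$ for all useful $z$, and $\beta_y:[y]_v$ for all $y\in\Ex(v)$. If $v\preceq_tu$, then $E(u)$ is well defined and $\Gamma\vdash[u]_v\Downarrow E(u)$.
\end{lemma}
\begin{proof}
If $u\in\partial_t$, then $u\in\Ex(v)$ and we use \textsc{Ax}.

If $u\in L_t$, then $I_v\subseteq I_u$ by (P), so $u$ is useful. Also $\Ex(u)\subseteq\Ex(v)$. For each $\iota\in I_v$, Lemma~\ref{lem:au}(1) shows that
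\[
(\val(\pi_\iota y))_{y\in\Ex(u)}\Rightarrow\val(\pi_\iota u)
\]
is an instance of $H_u$. By Lemma~\ref{lem:au}(2), so is $([y]_v)_{y\in\Ex(u)}\Rightarrow[u]_v$. Now use \textsc{App}.

If $u=\psi_su'\in L_s$, then $\iota s\in I_{u'}$ for every $\iota\in I_v$, so $u'$ is useful. For $y\in\Ex(u')$ we have $v\preceq_tu\preceq_t\psi_sy$, so the first two cases apply to $\psi_sy$. For each $\iota\in I_v$, equation~\eqref{eq:glue} and Lemma~\ref{lem:au}(1) show that
\[
(\val(\pi_\iota\psi_sy))_{y\in\Ex(u')}\Rightarrow\val(\pi_\iota u)
\]
is an instance of $H_{u'}$. By Lemma~\ref{lem:au}(2), so is $([\psi_sy]_v)_{y\in\Ex(u')}\Rightarrow[u]_v$. Use \textsc{App} again.\qed
\end{proof}

By Lemma~\ref{lem:complete}, $v$ is resolved, say with clause $\kappa$ and premises $v_1,\dots,v_m$. By Lemma~\ref{lem:au}(2), $[v_1]_v,\dots,[v_m]_v\Rightarrow[v]_v$ is an instance of that clause. So Lemma~\ref{lem:typing}, \textsc{App} and \textsc{Lam} derive $H_v$ from $\Phi^Q$ and the hypotheses $f_z:H_z$, with evidence
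\[
b_v=\lambda(\beta_u)_{u\in\Ex(v)}.\ \kappa\ E(v_1)\cdots E(v_m).
\]

\subsection{The Evidence}

We turn the equations $f_v=b_v$ into nested fixed points in the usual way. For a set $U$ of useful nodes and a useful $v$, define $e_v^U$ by downward induction on $|U|$. If $v\in U$, then $e_v^U=f_v$. Otherwise
\[
e_v^U=\mu f_v.\ \bigl[e_z^{U\cup\{v\}}/f_z\bigr]_{z\text{ useful}}\ b_v,
\]
where we omit the binder $\mu f_v$ if the clause of $v$ has no premises. In that case no $f_z$ occurs in $b_v$.

By the same induction, $\Gamma\vdash H_v\Downarrow e_v^U$ whenever $\Gamma$ contains $\Phi^Q$ and $f_z:H_z$ for all $z\in U$. For $v\notin U$, rename the variables of $H_v$ away from $\Gamma$ and add the hypothesis $f_v:H_v$ if the binder is present. In the derivation for $b_v$, replace each use of $f_z$ by the derivation for $e_z^{U\cup\{v\}}$. The resulting evidence is in head normal form, so \textsc{Mu} applies.

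The node $v_0$ is useful, $\Ex(v_0)=\emptyset$, and $B$ is an instance of $H_{v_0}$. Hence $\Phi^Q\vdash B\Downarrow e_{v_0}^\emptyset$. No $\delta_i$ serves as the guard of a \textsc{Mu}, because $\delta_i$ has no premises. We may therefore read the $\delta_i$ as hypotheses and the frozen constants as free variables. A final use of \textsc{Lam} gives $\Phi\vdash Q\Downarrow\lambda\ul{\delta}.\,e_{v_0}^\emptyset$.\qed

\section{Proof of Proposition~\ref{prop:unfold}}\label{app:unfold}

Fix a derivation of $\Phi\vdash Q\Downarrow e$. Let $J$ be an occurrence in it of a judgement $\Gamma\vdash\forall\ul{y}.\,\ul{B}\Rightarrow A\Downarrow e'$, with $\ul{y}$ chosen not free in $\Gamma$. The \emph{inputs} of $J$ are the atoms introduced into $\Gamma$ by \textsc{Lam}, together with $\ul{B}$. Its \emph{output} is $A$. If $J$ is derived by \textsc{App}, the atoms proved by the minor premises are its \emph{intermediates}. The \emph{atoms of $J$} are its inputs, output and intermediates, counted as occurrences.

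We say that $J$ \emph{calls} other judgements, as follows.
\begin{itemize}
\item The conclusion of \textsc{Lam} or \textsc{Mu} calls the premise. An \textsc{Ax} for a hypothesis introduced by \textsc{Mu} calls the conclusion of that \textsc{Mu}. In these cases, renaming the quantified variables maps the output of the callee to the output of $J$, and its inputs to inputs of $J$.
\item The conclusion of \textsc{App} calls every premise. For the major premise, the substitution of the rule maps the output to the output of $J$, and the inputs to inputs and intermediates of $J$. For a minor premise, the identity maps the output to the corresponding intermediate, and the inputs to inputs of $J$.
\end{itemize}

\emph{Frames.} A \emph{frame} for $J$ has a map $h$ from the subterms of the atoms of $J$ to term nodes, such that $h(f\ t_1\dots t_n)$ carries $f$ and has arguments $h(t_1),\dots,h(t_n)$. It also assigns to each atom $P\ t_1\dots t_n$ of $J$ a goal node with symbol $P$ and arguments $h(t_1),\dots,h(t_n)$.

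We build a tree of frames. The top frame belongs to the final judgement and consists of new nodes, with the variables of $Q$ represented by their frozen constants. Its output node is the root of the graph. A frame has one child for each call. If the call has substitution $\sigma$, the child inherits the goal nodes of its inputs and output from the parent. For each subterm $t$ of these atoms it inherits the node $h(\sigma t)$. All its other nodes are new. A variable for which no node has been prescribed gets a new node with an arbitrary constant, which we add to the signature if necessary.

Resolve the input nodes of the top frame by the clauses $\delta_i$. In a frame for an \textsc{Ax} that uses a clause $\kappa$, resolve the output node by $\kappa$, with premise edges to the nodes of $\ul{B}$. The map $h$ witnesses the matching condition. In a frame for an \textsc{Ax} that uses a hypothesis introduced by \textsc{Lam}, draw a temporary \emph{forwarding edge} from the output node to the node of that hypothesis. Its two ends have the same symbol and the same argument nodes.

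\emph{Each goal node is treated once.} Take a goal node other than an input of the top frame. It first becomes an output in the top frame or in a frame for a minor premise. From there it is passed along a single chain of calls, each to the only callee or to the major premise.

This chain moves upwards in the finite derivation until it ends, or until it reaches the conclusion of a \textsc{Mu}, possibly by a backward call. The premise of that \textsc{Mu} has evidence in head normal form. A judgement with such evidence is an \textsc{Ax} for a clause, or it is derived by \textsc{Lam} or \textsc{App} from an only or major premise that again has such evidence. So the chain is finite, and the node receives exactly one clause or exactly one forwarding edge. If the chain passes through a \textsc{Mu}, the node receives a clause.

\emph{Forwarding terminates.} We claim that forwarding edges lead from the output of any frame, in finitely many steps, to a resolved node or to an input node of that frame. Use induction on the height of the derivation of $J$.
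\begin{itemize}
\item For \textsc{Mu}, and for \textsc{Ax} with a clause or a \textsc{Mu} hypothesis, the output is resolved, as just shown.
\item For \textsc{Ax} with a \textsc{Lam} hypothesis, one step suffices.
\item For \textsc{Lam}, use the induction hypothesis.
\item For \textsc{App}, the induction hypothesis for the major premise leads to a resolved node, an input or an intermediate. From an intermediate, the induction hypothesis for its minor premise leads to a resolved node or an input.
\end{itemize}
The inputs of the top frame are resolved, and the inputs of any other frame belong to its parent. By induction on the depth of frames, forwarding thus leads from every goal node $v$ to a resolved node $\hat v$.

Identify each $v$ with $\hat v$. This changes no symbols or arguments, so the result is a complete resolution graph.

\emph{Width.} Before the identification, take the nodes of each frame as a bag. Every edge, including every forwarding edge, lies in the frame where it was made. Each node of a frame is new there or belongs to the parent frame. So we have a tree decomposition. Its bags have bounded size, because there are only finitely many $J$. The nodes identified with a given $\hat v$ are connected by forwarding edges. Replacing each $v$ by $\hat v$ in all bags therefore gives a tree decomposition of the final graph, with bags no larger.\qed

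\section{Proof of Theorem~\ref{thm:main}(2)}\label{app:obs}

A \emph{weak head step} contracts a redex $e_0$ in a term $e_0\ e_1\cdots e_m$. Such steps are deterministic and outermost. For closed evidence $e$ and a ground atom $A$, let $e\Vdash_0A$ always hold. Let $e\Vdash_{n+1}A$ hold if $e$ reduces by weak head steps to some $\kappa\ e_1\cdots e_m$, the clause $\kappa$ of $\Phi^Q$ has an instance $A_1,\dots,A_m\Rightarrow A$, and $e_i\Vdash_nA_i$ for all $i$. These relations decrease with $n$ and are closed under weak head expansion.

For a closed formula $H$, write $e\Vdash_nH$ if the following holds for all $j\le n$ and all ground instances $A_1,\dots,A_m\Rightarrow A$ of $H$:
\[
e_i\Vdash_jA_i\text{ for all }i\quad\text{implies}\quad e\ e_1\cdots e_m\Vdash_jA.
\]
For atoms this agrees with the first definition. Write $e\Vdash^+_nH$ for the same statement with conclusion $e\ e_1\cdots e_m\Vdash_{j+1}A$. Then $e\Vdash_n^+H$ implies $e\Vdash_{n+1}H$.

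\begin{lemma}
Let $\Gamma\vdash H\Downarrow e$, where the program of $\Gamma$ is $\Phi$. Let $\theta$ map all term variables to ground terms, and let $\rho$ map evidence variables to closed evidence. Suppose that $\rho\alpha\Vdash_n\theta H'$ for every hypothesis $\alpha:H'$ of $\Gamma$. Then $\rho e\Vdash_n\theta H$. If $\HNF(e)$, then also $\rho e\Vdash_n^+\theta H$.
\end{lemma}
\begin{proof}
Use induction on the derivation, for all $n$, $\theta$ and $\rho$.

For \textsc{Ax}, a hypothesis is covered by the assumption, and a clause $\kappa:H$ satisfies $\kappa\Vdash_n^+H$ by definition.

For \textsc{App}, combine the induction hypotheses at $j=n$. If the conclusion has evidence in head normal form, so does the major premise, and we use its stronger statement.

For \textsc{Lam}, take $j\le n$, a ground instance and suitable arguments. Update $\theta$ on the quantified variables, which are not free in $\Gamma$, and extend $\rho$ by the arguments. Apply the induction hypothesis with $j$ in place of $n$, and then weak head expansion. If $\lambda\ul{\alpha}.e$ is in head normal form, so is $e$, which gives the stronger statement.

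For \textsc{Mu}, let $u=\rho(\mu\alpha.e)$. We show $u\Vdash_j\theta H$ for $j\le n$ by induction on $j$. The case $j=0$ is trivial. Suppose that it holds for $j<n$, and extend $\rho$ to $\rho'$ by $\alpha\mapsto u$. Since $\HNF(e)$, the outer induction hypothesis gives $\rho'e\Vdash_j^+\theta H$, and hence $\rho'e\Vdash_{j+1}\theta H$. One weak head step takes $u$ to $\rho'e$, so $u\Vdash_{j+1}\theta H$.\qed
\end{proof}

Write $e\Vdash A$ if $e\Vdash_nA$ for all $n$. We have $\delta_i\Vdash D_i$, so $\Phi\vdash Q\Downarrow e$ implies $e\ \delta_1\cdots\delta_r\Vdash B$. It remains to compare $\Obs(e')$ and $\Obs(A)$ whenever $e'\Vdash A$.

The term $e'$ has a unique weak head normal form $\kappa\ e_1\cdots e_m$. The instance $A_1,\dots,A_m\Rightarrow A$ of $\kappa$ is determined by $A$, since there are no existential variables. So $e_i\Vdash A_i$ for all $i$. Both inclusions now follow by induction on the observation, the case $\bullet$ being trivial.

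For the first inclusion, we show that $\mathcal{O}\in\Obs(A)$ whenever $e'$ is convertible with a term obtained by filling the holes of $\mathcal{O}$. The two reduction rules, applied at arbitrary positions, form an orthogonal combinatory reduction system, and every such system is confluent~\cite{KOR93}. So $\mathcal{O}=\kappa\ \mathcal{O}_1\cdots\mathcal{O}_m$ with the same $\kappa$, and each $e_i$ is convertible with a filling of $\mathcal{O}_i$. By induction $\mathcal{O}_i\in\Obs(A_i)$, and hence $\mathcal{O}\in\Obs(A)$.

For the second inclusion, suppose that $\Phi^Q$ is non-overlapping. Then $\kappa$ is the only clause that applies to $A$. So any $\mathcal{O}\in\Obs(A)$ other than $\bullet$ is $\kappa\ \mathcal{O}_1\cdots\mathcal{O}_m$ with $\mathcal{O}_i\in\Obs(A_i)$. By induction $\mathcal{O}_i\in\Obs(e_i)$. An outermost redex of $e_i$ is outermost in $\kappa\ e_1\cdots e_m$, so $\mathcal{O}\in\Obs(e')$.\qed

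\section{Proofs of Corollaries~\ref{cor:complete} and~\ref{cor:periodic}}\label{app:cor}

\begin{proof}[of Corollary~\ref{cor:complete}]
Evidence gives a complete resolution graph, and hence entailment. Conversely, take a set of atoms that witnesses entailment and choose a supporting clause instance for each member. The atoms reached from $B$ through these choices, with their subterms, form a complete resolution graph with one node per expression. It is a subgraph of the subgoal graph, so Theorem~\ref{thm:main} applies.

Now suppose that the clauses contain no variable other than $x$. By an \emph{expression} we mean a term or an atom. Let $V$ be the set of nodes of the subgoal graph, and let $V_0$ be the finite set of ground subexpressions of $\Phi^Q$ and $B$. Let $T$ be the finite set of subexpressions of clauses that contain $x$, and let $p$ bound their heights. Write $t[u]$ for $[u/x]t$. Let $V_1$ consist of $V_0$ and all $t[u]$ with $t\in T$ and $u$ a term in $V_0$.

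Make $V\setminus V_0$ into a forest, in which the parent of an expression is its leftmost argument outside $V_0$, if there is one. Let $u\notin V_0$, $t\in T$ and $t[u]\in V$. If $t\ne x$, an argument of $t[u]$ lies outside $V_0$ exactly when the corresponding argument of $t$ contains $x$. So $u$ is an ancestor of $t[u]$ at distance at most $p$, where distance $0$ is allowed.

Give a vertex $y$ of the forest the bag
\[
V\cap\bigl(V_1\cup\{t[u]\mid t\in T,\ u\text{ a term and an ancestor of $y$ at distance}\le p\}\bigr).
\]
Join the roots of the forest to one further vertex, with bag $V\cap V_1$. The bags have bounded size.

The vertices that have $u$ as an ancestor at distance at most $p$ form a connected set, and this set contains every $t[u]\in V$. So for $z\notin V_1$, the bags containing $z$ are indexed by a union of connected sets through $z$, which is connected.

By induction on resolution steps, each node is a subexpression of $B$ or an instance of a non-variable subexpression of an applied clause. So each node and each edge lies within $B$ or within one applied clause instance, where we do not descend into the term $u$ substituted for $x$. It is then covered by $V_1$ or by the bag of $u$. Thus the subgoal graph has finite tree-width.\qed
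\end{proof}

\begin{proof}[of Corollary~\ref{cor:periodic}]
Condition (e) of Theorem~\ref{thm:main} holds, so we can form the complete graph $G^*$ of Appendix~\ref{app:fold}. From its root there is a unique infinite path of premise edges. Since $\Phi$ is non-overlapping, this path carries the clause sequence of the resolution. If it repeats a node, we are done.

Otherwise the lengths of the copies on the path tend to infinity, because only finitely many nodes have copies of any given length. So there are infinitely many positions $(\iota,v)$ after which no shorter copy is visited. An edge leads from a copy to one of its prefixes or to an extension by one letter. After such a position the path therefore stays among the extensions of $\iota$.

Choose two such positions $(\iota,v)$ and $(\iota',v)$ with the same $v$. Then $\iota$ and $\iota'$ are copies of the same representative. By the definition of $G^*$, the map $(\iota\omega,u)\mapsto(\iota'\omega,u)$ preserves colours, and it preserves edges between extensions of $\iota$. So it maps the tail of the path at the first position to the tail at the second. The two tails carry the same clause sequence, which proves ultimate periodicity.\qed
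\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{The resolution.} Write $k$ for the numeral $S^k\,Z$, and let $k\ge1$. A \emph{counter} is a list of $k$ digits from $\{0,\dots,k\}$, least significant first, and $|c|$ denotes its value in base $k+1$. We claim that resolution leads from $C\ k\ Z\ c\ s$ to $C\ k\ k\ \cn{Nil}\ s$ in at least $2^{|c|}$ steps. We refer to this segment as a \emph{call} on $c$ with stack $s$.

If $|c|=0$, the call consists of $k$ uses of $\kappa_3$. Otherwise $c$ begins with exactly $j<k$ zeros. The steps $\kappa_3^j\,\kappa_4\,\kappa_1^j\,\kappa_2$ lead to $C\ k\ Z\ c'\ (c':s)$, where $c'$ is the counter with $|c'|=|c|-1$. By induction there follow a call on $c'$ with stack $c':s$, one use of $\kappa_5$, and a call on $c'$ with stack $s$. This proves the claim.

\emph{Phase $k$} starts at $F\ k\ k\ \cn{Nil}\ \cn{Nil}$. It consists of $\kappa_1^k\kappa_2$, two calls on the counter of value $(k+1)^k-1$ separated by $\kappa_5$, and one use of $\kappa_6$, which starts phase $k+1$. So it has at least $2^{(k+1)^k}$ steps. Resolution never fails, and hence the query is coinductively entailed. The clause $\kappa_6$ occurs infinitely often and with unbounded gaps. By Corollary~\ref{cor:periodic} there is no evidence, and Theorem~\ref{thm:main} gives $w(n)=\Omega(g(n))$.

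\emph{The graph.} Start with the syntax tree of the query. At each step, allocate new nodes for the premise and its non-variable subterms, and let each variable point to the node that it matched. No head repeats a variable, so this defines a resolution graph. It has three properties, which follow by inspection of the clauses and induction on calls.
\begin{itemize}
\item The first argument of the goal is the same node throughout a phase.
\item Every digit of a counter is one of the $k+1$ nodes of that numeral.
\item A call ends with the same stack node with which it began.
\end{itemize}

\emph{The decomposition.} A \emph{task} is a phase or a call. The children of a task are its immediate subcalls and, in the case of a phase, the next phase. The \emph{own steps} of a task are those outside its subcalls. Its \emph{entry nodes} are its first goal node, all nodes of the first three arguments of that goal, and the top node of the fourth argument. The bag of a task consists of
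\begin{itemize}
\item its entry nodes,
\item the nodes allocated by its own steps, and
\item the last goal nodes of its immediate subcalls.
\end{itemize}
A task in phase $k$ has $O(k)$ own steps. It has $O(k)$ entry nodes, because the digits are shared. So its bag has size $O(k)$.

The edges of the query lie in the bag of phase $1$. Every other edge is made by an own step of some task. The source of the premise edge of that step is the first goal of the task, a goal allocated by an earlier own step, or the last goal of a subcall. The variables that occur in the premise point to entry nodes or to nodes allocated by own steps. For $\kappa_5$ and $\kappa_6$ this uses the three properties above and the absence of $i$ from the premise. In particular, the stack cell removed by $\kappa_5$ is the one that the same task allocated with $\kappa_2$. So every edge lies in a bag.

For the same reasons, an entry node of a child is an entry node of the parent or is allocated by the parent's own steps. The last goal of a call is allocated by that call's own steps or is the last goal of its second subcall. Thus from any bag containing a node there is a path of bags, all containing that node, to the task that allocated it. Here the nodes of the query count as allocated by phase $1$. So the bags form a tree decomposition.

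Let $k$ be least with $2^{(k+1)^k}\ge n$. Then $k=O(g(n))$, and the first $n$ steps lie in phases $1,\dots,k$. These phases give a finite resolution graph of depth $n$ and tree-width $O(k)$. Hence $w(n)=O(g(n))$.\qed

\end{document}
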